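# A study on the pointwise limit of the least squares estimator in multiple isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\hat f_n$ be the least squares estimator of a coordinatewise non-decreasing function $f$ of $d$ variables, observed with noise on a grid of $n$ points. Bagchi and Dhar (2018) state that, at an interior point $u$, the error $n^{1/(d+2)}(\hat f_n(u)-f(u))$ converges in law to the slope of a generalized convex minorant of a Gaussian process. We show that for $d\ge2$ this slope is zero whenever it is defined. For $d=2$ we give an elementary proof of the convergence. It assumes an equispaced grid with many more than $n^{1/4}$ points along each axis, i.i.d. centred errors with finite variance, and a first order expansion of $f$ at $u$ with a Hölder remainder. In its full generality the statement is false. For every $d\ge2$ it fails for some $C^1$ function with positive partial derivatives, and for $d\ge5$ the normalized error diverges for a $C^2$ function whose gradient vanishes at $u$.

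**Keywords:** Convex minorant, Last passage percolation, Level set, Rate of convergence, Upper set

## 1 Introduction

The pointwise behaviour of isotonic least squares with one covariate is classical. Where the derivative is positive, the error is of order $n^{-1/3}$ and its limit is a scaled Chernoff distribution (see Brunk (1970)). With several covariates, Chatterjee et al. (2018) and Han et al. (2019) obtained global risk bounds. Han and Zhang (2020) derived pointwise limits for the block estimator, which averages over rectangles only, and remarked that a limit theory for least squares is hard to expect.

Such a limit is asserted in Theorem 2.7 of the discussion paper of Bagchi and Dhar (2018):
$$\Delta_n:=n^{1/(d+2)}\big(\hat f_n(u)-f(u)\big)\xrightarrow{d}T(\mathbb W)'(0).\tag{1.1}$$
Here $\mathbb W$ is a Brownian sheet with drift and $T$ is a multivariate version of the greatest convex minorant. The aim of this article was a simpler proof of (1.1) at full strength. **That aim cannot be met, because (1.1) is false as stated.** We prove the following instead.

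* For $d\ge2$, the right side of (1.1) is zero whenever it is defined (Proposition 2.2).
* For $d=2$, we have $\Delta_n\to0$ in probability, provided that the grid is equispaced and fine enough and $f$ has a first order expansion at $u$ with a Hölder remainder (Theorem 2.6). The argument of Bagchi and Dhar uses these conditions without listing them.
* For every $d\ge2$, (1.1) fails for some $C^1$ function with positive partial derivatives. For $d\ge3$ it fails at a point of zero gradient even under the conditions just mentioned, and for $d\ge5$ it does so with $f\in C^2$ (Section 3).

For $f\in C^2$ we do not settle $d=3,4$, nor $d\ge5$ with non-zero gradient. The classical case $d=1$ is not reproved.

The bivariate proof needs no minorant representation, functional limit theorem or continuous mapping argument. It rests on two observations. First, the level sets of $\hat f_n$ are nearly convex at scale $n^{-1/4}$, so an error of size $n^{-1/4}$ at $u$ would persist along a long segment. Second, the average error near a long segment is small. We know of no earlier valid proof of this case.

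Several ingredients are borrowed. The lower bound on noise sums over upper sets adapts constructions of Dudley (1982) and Shor (1986); see Otto et al. (2025) for a related white noise problem. The bound on sums along staircases follows Martin (2004). Deducing straightness from an area invariance is the familiar argument for longest increasing subsequences (see Deuschel and Zeitouni (1995)). We also use the dyadic partition of Chatterjee et al. (2018), the antichain device of Han et al. (2019), and the $\ell^1$ contraction principle of Crandall and Tartar (1980). Wang (2026) bounds the variance of local averages in Lipschitz regression and studies the bias caused by fitting noise, two themes that recur here.

Section 2.1 identifies the proposed limit, Section 2.2 treats the level sets, and Section 2.3 proves the main theorem. The counterexamples are in Section 3, and Section 4 concludes. Two estimates are proved in the Appendix.

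## 2 The Estimator and Its Asymptotic Properties

Let $\mathbb L=\prod_{k=1}^d n_k^{-1}\mathbb Z$, $\Lambda=\mathbb L\cap(0,1]^d$ and $n=n_1\cdots n_d$. We observe
$$Z(x)=f(x)+\epsilon_x,\qquad x\in\Lambda,$$
where $f:[0,1]^d\to\mathbb R$ is non-decreasing in the coordinatewise order. The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and we take them to be defined on all of $\mathbb L$. Fix $u\in(0,1)^d$ and put $r=n^{-1/(d+2)}$. Distances between points are in the maximum norm. Our assumptions are:

**(A1)** $n_kr\to\infty$ for every $k$.

**(A2)** $f(x)=f(u)+a\cdot(x-u)+O(|x-u|^{1+\gamma})$ for some $a\in[0,\infty)^d$ and $\gamma>0$.

The proof of Theorem 2.5 in Bagchi and Dhar (2018) uses an equispaced design, needs (A1) for its central limit step, and uses (A2) with $\gamma=1$.

A *rectangle* is a product of finite intervals in $\mathbb L$. A subset $U$ of a rectangle $D$ is *upper* if $x\in U$ and $x\le y\in D$ imply $y\in U$. Complements of upper sets are *lower*. We write $z(A)=\sum_{x\in A}z(x)$, and inner products and norms of vectors are unnormalized. Constants $c,C>0$ may depend on $d$, $f$, $u$ and the error law.

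Let $P_D$ be the Euclidean projection onto the non-decreasing functions on $D$. The estimator is $\hat f_n=P_\Lambda Z$. Off the grid it may be extended by rounding up, or by any rule that gives a non-decreasing function, preserves order in the data and commutes with adding constants.

We quote two standard results. The first (Robertson et al. (1988), Sections 1.3 and 1.4) is that $\hat z=P_Dz$ satisfies
$$\hat z(x)=\max_{U\ni x}\min_{L\ni x}\frac{z(U\cap L)}{|U\cap L|}=\min_{L\ni x}\max_{U\ni x}\frac{z(U\cap L)}{|U\cap L|},\tag{2.1}$$
with $U$ upper and $L$ lower, and
$$\langle z-\hat z,v\rangle\le0,\qquad \langle z-\hat z,\phi(\hat z)\rangle=0\tag{2.2}$$
for all non-decreasing $v$ and all $\phi:\mathbb R\to\mathbb R$. The second is the Efron–Stein inequality (see Steele (1986)). If $F$ is a square integrable function of finitely many errors, and $F^y$ is its value after $\epsilon_y$ is replaced by an independent copy, then $\operatorname{Var}F\le\frac12\sum_y\mathbb E(F-F^y)^2$.

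**Lemma 2.1.**

*(i) $P_D$ preserves order and total sums, and commutes with adding constants.*

*(ii) On a subrectangle $D'\subset D$, we have $P_Dz\le P_{D'}z$ if $D'$ is lower in $D$, and $P_Dz\ge P_{D'}z$ if $D'$ is upper in $D$.*

*(iii) If $V=\{P_Dz>t\}$ and $U\cup V$ is upper in $D$, then $\sum_{U\setminus V}(z-t)\le0$.*

*Proof.* Part (i) follows from (2.1) and from (2.2) with $\phi=1$. For (ii), restrict the outer minimum or maximum in (2.1) to subsets of $D'$. For (iii), by (2.2) the residuals sum to at most zero over $U\cup V$ and to zero over $V$. Moreover $P_Dz\le t$ outside $V$. □

### 2.1 The Proposed Limit

The process in (1.1) is
$$\mathbb W(s)=\mathbb B(|s_1|,\dots,|s_d|)+\tfrac12|s_1\cdots s_d|\sum_ka_k|s_k|,\qquad s\in\mathbb R^d,$$
where $\mathbb B$ is a standard Brownian sheet and $a=\nabla f(u)$. The left slope $G'$ of a function $G$ is the limit, as $h\downarrow0$, of $h^{-d}$ times its mixed backward difference with step $h$. The function $T(\mathbb W)$ is the supremum of all $G\le\mathbb W$ whose left slope is coordinatewise monotone.

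Bagchi and Dhar state, and use, that such $G$ are convex. This does not follow from the definition, since for $d\ge2$ every function of $s_1$ alone has slope zero. We therefore consider both readings.

**Proposition 2.2.** *Let $d\ge2$.*

*(i) If the minorants are required to be convex, then $T(\mathbb W)\equiv\inf\mathbb W$. Hence $T(\mathbb W)'(0)=0$ whenever this infimum is finite, which holds almost surely if $d=2$ and $a_1,a_2>0$.*

*(ii) If they are not, then $T(\mathbb W)=\mathbb W$, which almost surely has no finite slope at $0$.*

*Proof.* (i) The process $\mathbb W$ vanishes on the coordinate axes, whose convex hull is $\mathbb R^d$. A convex minorant is thus bounded above on $\mathbb R^d$, and so is constant. Constants are admissible, which gives the first claim.

For finiteness, let
$$X_j=\sup\{|\mathbb B(s)|-a_14^js_2/8:\ 0\le s_1\le2^j,\ s_2\ge0\}.$$
Then $\mathbb W\ge-X_j$ where $2^{j-1}\le|s_1|\le2^j$. Scaling $s_1$ by $2^j$ and $s_2$ by $8^{-j}$ shows that $X_j$ has the law of $2^{-j}X_0$. The variable $S_i=\sup_{[0,1]\times[0,2^i]}|\mathbb B|$ has the law of $2^{i/2}S_0$, and $S_0$ has Gaussian tails. Hence
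$$\mathbb EX_0\le \mathbb ES_0+\sum_{i\ge1}\mathbb E(S_i-a_12^{i-4})_+<\infty.$$
So $\sum_j X_j<\infty$ almost surely, and $\mathbb W$ is bounded below on $\{|s_1|\ge1\}$. The region $\{|s_2|\ge1\}$ is symmetric, and $\mathbb W$ is continuous on $[-1,1]^2$.

(ii) Fix $s^0$ and let $\omega(h)=\sup_{|s-s^0|\le h}|\mathbb W(s)-\mathbb W(s^0)|$. The function $\mathbb W(s^0)-\sum_k\omega(|s_k-s_k^0|)$ has slope zero, lies below $\mathbb W$ and touches it at $s^0$. Thus $T(\mathbb W)=\mathbb W$. The difference quotient at $0$ is $\pm h^{-d}\mathbb W(-h,\dots,-h)$. It is normal with variance $h^{-d}$, so its modulus tends to infinity in probability. □

For $d\ge2$, therefore, (1.1) can only mean that $\Delta_n\to0$ in probability.

### 2.2 Geometry of the Level Sets

For a rectangle $B$, with $U$ ranging over its upper subsets, define
$$M(B)=\max_U\epsilon(U),\qquad M^*(B)=\max_U|\epsilon(U)|,$$
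$$\Gamma(B)=\sup\{\langle\epsilon,v\rangle:\ v\text{ non-decreasing on }B,\ \|v\|\le1\}.$$
By Efron–Stein, $M(B)$ and $M^*(B)$ have variance at most $\sigma^2|B|$.

For the rest of Section 2, let $d=2$. Write $m(p,q)=\mathbb EM(B)$ when $B$ has $p$ columns and $q$ rows. Then
$$m(p+p',q+q')\ge m(p,q)+m(p',q').\tag{2.3}$$
To see this, place the two smaller rectangles at the top left and the bottom right. Join their optimal sets with the whole top right rectangle, whose sum has mean zero. Empty rectangles are allowed, so $m$ is also non-decreasing in each argument.

**Lemma 2.3.** *Let $B$ have $p$ columns and $q$ rows, and let $\lambda=\log(e\min(p,q))$.*

*(a) $\mathbb EM^*(B)^2\le Cpq\lambda^3$ and $\mathbb E\Gamma(B)^2\le C\log^7(epq)$.*

*(b) For fixed positive integers with $ij\le i'j'$, we have $m(ip,jq)\le m(i'p,j'q)+O(\sqrt{pq}\,\lambda^{1/2})$.*

*(c) $m(p,q)\ge c\sqrt{pq}\,\lambda^{3/4}$ when $\min(p,q)$ is large.*

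The proof is in Section A.1. Parts (b) and (c) say that, to leading order, $m$ depends only on the area and is much larger than the fluctuations of $M$. This makes it costly for a level set to have a bent boundary.

When $a_1,a_2>0$, we use local coordinates $s$, defined by $x=(u_1+rs_1/a_1,\ u_2+rs_2/a_2)$, and put
$$H_n(s)=\big(\hat f_n(x)-f(u)\big)/r.$$

**Proposition 2.4.** *Assume (A1) and (A2) with $a_1,a_2>0$. Fix $t\in\mathbb R$ and points $s,s'$ with $s_1<s_1'$ and $s_2>s_2'$. Let $z\in(s_1,s_1')\times(s_2',s_2)$ lie strictly above the segment from $s$ to $s'$. Then*
$$\mathbb P\big(H_n(s)>t,\ H_n(s')>t,\ H_n(z)\le t\big)\to0.$$

*Proof.* Let $R$ consist of the grid points with local coordinates in $[s_1,s_1')\times[s_2',s_2)$. It has $p$ columns and $q$ rows, where $\min(p,q)\to\infty$ and $pq\asymp r^{-2}$.

Suppose the event occurs. Let $V=\{x\in\Lambda:\hat f_n(x)>f(u)+tr\}$, and let $U\subset R$ attain $M(R)$. The set $V$ contains every grid point whose local coordinates are $\ge s$ or $\ge s'$, so $U\cup V$ is upper in $\Lambda$. On $R$ we have $f-f(u)-tr=O(r)$. Lemma 2.1(iii) therefore gives
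$$M(R)\le\epsilon(W)+O(\sqrt{pq}),\tag{2.4}$$
where $W=U\cap V$ is an upper subset of $R$ with no point $\le z$.

Let $z$ lie at a fraction $\alpha$ of the width from the left and a fraction $\beta$ of the height from the top, so that $\beta<\alpha$. Cut $R$ by the vertical line through $z$, and also into $N$ horizontal strips of equal height, where $N$ is a large fixed integer. Let $j\ge1$ be minimal such that the left part of $W$ lies in the top $j$ strips. Then $j\le\lceil\beta N\rceil$, and $W$ contains the right part $T_j$ of the top $j-1$ strips. Thus
$$\epsilon(W)\le M(L_j)+M(R_j)+\epsilon(T_j),\tag{2.5}$$
where $L_j$ is the left part of the top $j$ strips and $R_j$ is the right part of the bottom $N-j+1$ strips.

We now compare expectations for each fixed $j\le\lceil\beta N\rceil$. Measure sizes in cells of $p_0=\lfloor p/N\rfloor$ columns and $q_0=\lfloor q/N\rfloor$ rows. For large $n$, the rectangle $L_j$ fits in $(\lceil\alpha N\rceil+1)\times(j+1)$ cells, and $R_j$ fits in $(\lceil(1-\alpha)N\rceil+1)\times(N-j+2)$ cells. Let $b$ and $b'$ be the square roots of these two cell counts, rounded up. Then
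$$\frac{b+b'}N\le\sqrt{\alpha\,\tfrac jN}+\sqrt{(1-\alpha)\big(1-\tfrac jN\big)}+O(N^{-1/2}).$$
By Cauchy–Schwarz, the two roots sum to at most $1$, with equality only if $j/N=\alpha$. But $j/N\le\beta+1/N$ stays away from $\alpha$. We can therefore fix $N$ so that $b+b'+1\le N$ for all these $j$.

Put $\lambda=\log(e\min(p_0,q_0))$, which tends to infinity. Lemma 2.3(b), inequality (2.3) and Lemma 2.3(c) give, in turn,
$$\begin{aligned}\mathbb EM(L_j)+\mathbb EM(R_j)&\le m(bp_0,bq_0)+m(b'p_0,b'q_0)+O(\sqrt{pq}\,\lambda^{1/2})\\&\le\mathbb EM(R)-m(p_0,q_0)+O(\sqrt{pq}\,\lambda^{1/2})\\&\le\mathbb EM(R)-c_N\sqrt{pq}\,\lambda^{3/4}\end{aligned}$$
for large $n$, with $c_N>0$. The finitely many variables $M(R)$, $M(L_j)$, $M(R_j)$, $\epsilon(T_j)$ have variance at most $\sigma^2pq$. By Chebyshev's inequality, the probability that (2.4) and (2.5) both hold tends to zero. □

### 2.3 Asymptotic Behaviour of the Estimator

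The second ingredient controls local averages of the error. Its proof is in Section A.2.

**Proposition 2.5.** *Assume (A1) and (A2) with $a_1,a_2>0$, and let $\rho=r\log^8n$. Uniformly over non-empty deterministic sets $A\subset\Lambda$ within distance $\rho$ of $u$,*
$$\mathbb E\Big|\frac1{|A|}\sum_{x\in A}\big(\hat f_n(x)-f(x)\big)\Big|\le C|A|^{-1/2}+o(r).$$

The main result now follows.

**Theorem 2.6.** *Let $d=2$ in the model above, and assume (A1) and (A2). Then*
$$n^{1/4}\big(\hat f_n(u)-f(u)\big)\to0\quad\text{in probability}.$$
*In particular, if $a_1,a_2>0$ and the minorants defining $T$ are required to be convex, then (1.1) holds.*

*Proof.* The reflection $x\mapsto(1,1)-x$, $Z\mapsto-Z$ exchanges the two tails. It replaces the grid by $\mathbb L\cap[0,1)^2$, which affects none of our arguments. So it suffices to bound $\Delta_n$ from above.

*Case 1: $a_1,a_2>0$.* Let $S$ be a fixed finite union of squares in local coordinates. It contains $(1+o(1))\operatorname{area}(S)/(a_1a_2r^2)$ grid points, and $(f-f(u))/r=s_1+s_2+o(1)$ on $S$. Proposition 2.5 and Markov's inequality give, for $\kappa>0$ and either sign,
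$$\limsup_n\mathbb P\big(\pm(H_n(s)-s_1-s_2)\ge\kappa\text{ for all }s\in S\big)\le\frac C{\kappa\sqrt{\operatorname{area}(S)}}.\tag{2.6}$$

Fix $\eta\in(0,1/4)$, an integer $N\ge4$ and $K>N^2/\eta$. Put $s'=(K+N,-K)$. If $H_n(s')\le4\eta$, then monotonicity gives $H_n(s)-s_1-s_2\le-(N-3)$ on $s'-[0,1]^2$. By (2.6), this has limiting probability at most $C/(N-3)$.

The points $z_i=(i+\eta,-i)$, $1\le i\le N$, lie strictly above the segment from $0$ to $s'$. Suppose that $H_n(0)>4\eta$ and $H_n(s')>4\eta$. By Proposition 2.4, outside an event of vanishing probability, $H_n(z_i)>4\eta$ for every $i$. Then $H_n(s)-s_1-s_2\ge\eta$ on the $N$ disjoint squares $z_i+[0,\eta]^2$. Applying (2.6) again,
$$\limsup_n\mathbb P(\Delta_n>4\eta)\le\frac C{N-3}+\frac C{\eta^2\sqrt N}.$$
Now let $N\to\infty$.

*Case 2: some $a_k=0$, say $a_2=0$.* Let $u^+$ be $u$ rounded up to the grid. Put $b=u^++(r/\log n,\ r\log^9n)$ and $L=\{x\in\Lambda:x\le b\}$. By (A1) and (A2), $f(b)=f(u)+o(r)$. An upper subset $U$ of $L$ that contains $u^+$ has at least $r^{-2}\log^8n$ points, and $\epsilon(U)\le\Gamma(L)|U|^{1/2}$. By (2.1) and Lemma 2.3(a),
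$$\hat f_n(u)\le\hat f_n(u^+)\le f(b)+\frac{r\,\Gamma(L)}{\log^4n}=f(u)+o_P(r).$$

The last assertion of the theorem follows from Proposition 2.2(i). □

## 3 Counterexamples to the General Statement

In this section $n_1=\dots=n_d=\nu$, so (A1) holds, and the errors are standard normal. The first example shows that (A2) cannot be weakened to continuous differentiability.

**Proposition 3.1.** *For every $d\ge2$ there is a $C^1$ function $f$, with all partial derivatives at least $1/2$, for which $\Delta_n$ does not tend to $0$ in probability.*

*Proof.* Suppose there is none. Take a smooth compactly supported $\chi:\mathbb R^d\to[0,1]$ with $\chi(0)=1$, and set
$$g_{j,n}(x)=r-r\chi\big((x-u)/(K_jr)\big).$$
Choose the constant $K_j$ so that the partial derivatives of $g_{j,n}$ are at most $2^{-j-1}$ in modulus. Starting from $f_0(x)=\sum_kx_k$, we define $f_j=f_{j-1}+g_{j,n(j)}$ for $j\ge1$, with sample sizes $n(1)<n(2)<\cdots$ chosen as follows. Note that $f_j(u)=f_0(u)$ for all $j$.

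By supposition, $\hat f_n(u)=f_0(u)+o_P(r)$ under $f_{j-1}$. Since $\sum_\Lambda(g_{j,n}-r)^2=O(nr^{d+2})=O(1)$, the Gaussian laws of the data under $f_{j-1}$ and under $f_{j-1}+g_{j,n}-r$ are mutually contiguous. Adding back the constant $r$, we get $\hat f_n(u)=f_0(u)+r+o_P(r)$ under $f_{j-1}+g_{j,n}$. Choose $n(j)$ so large that $\mathbb P(\Delta_{n(j)}>1/2)>1/2$ under $f_j$.

The $f_j$ converge in $C^1$ to a function $f$ with partial derivatives at least $1/2$. We have $f\ge f_j$ and $f(u)=f_j(u)$. The estimator preserves order, so $\mathbb P(\Delta_{n(j)}>1/2)>1/2$ under $f$ for every $j$. This is a contradiction. □

The second example satisfies (A1) and (A2). It excludes every real-valued limit, however $T$ is interpreted.

**Proposition 3.2.** *Let $d\ge3$, $1<\theta<d/2$ and $f(x)=\sum_k(x_k-u_k)_+^\theta$. Then $\Delta_n\to+\infty$ in probability. For $d\ge5$ one may take $\theta>2$, so that $f\in C^2$.*

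*Proof.* Since $\theta<d/2$, we can choose $\theta/(\theta+1)<\alpha<\beta<d/(d+2)$. Put $h=\lceil\nu^\alpha\rceil$ and $\ell=\lceil\nu^\beta\rceil$. Label the grid by integer vectors $y$, with the origin at $u$ rounded down. If a rectangle $B\subset\Lambda$ has $p$ and $q$ as two of its side lengths, then slicing it into planes and using Lemma 2.3(a) gives
$$\mathbb EM^*(B)\le C|B|(pq)^{-1/2}\log^{3/2}\nu.\tag{3.1}$$
The sum of the errors over a difference of two upper subsets of $B$ is at most $2M^*(B)$ in modulus.

Suppose that all coordinates of $y$ are at least $-\ell$ and that $y_k>2h$ for some $k$. Use the upper set $\{y':y_k'>h\}$ in (2.1). It meets every lower set containing $y$ in at least $ch\nu^{d-1}$ points, so
$$\hat f_n(y)\ge(h/\nu)^\theta-\frac{CM^*(\Lambda)}{h\nu^{d-1}}=(h/\nu)^\theta-O_P\big(h^{-1}\log^{3/2}\nu\big).$$
By the choice of $\alpha$, with probability tending to one,
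$$\hat f_n(y)>1/h\quad\text{for all such }y.\tag{3.2}$$

Let $K=[-\ell,0]^d$. Let $U$ consist of the $y$ with all coordinates at least $-\ell$ for which either $\sum_k y_k>-\ell$, or $\sum_k y_k=-\ell$ and $\epsilon_y>0$. This is an upper set. The hyperplane $\sum_k y_k=-\ell$ has at least $c\ell^{d-1}$ points in $K$, and the rest of $U\cap K$ contributes $O_P(\ell^{d/2})$ to the sum of the errors. Since $d\ge3$, there is $c_1>0$ such that $\epsilon(U\cap K)\ge c_1\ell^{d-1}$ with probability tending to one.

Put $t=2^{-d-1}c_1/\ell$ and $V=\{\hat f_n>t\}$, and suppose that $0\notin V$. Then $V$ misses $K$, and (3.2) gives $U\setminus V\subset[-\ell,2h]^d$ for large $\nu$. The shell $[-\ell,2h]^d\setminus K$ is a disjoint union of $d$ rectangles, each with one side $2h$ and the other sides of order $\ell$. By (3.1), applied to two long sides, the shell contributes $O_P(h\ell^{d-2}\log^{3/2}\nu)=o_P(\ell^{d-1})$ to $\epsilon(U\setminus V)$. As $f\ge0$,
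$$\sum_{U\setminus V}(Z-t)\ge c_1\ell^{d-1}-o_P(\ell^{d-1})-t(2\ell)^d=\big(c_1/2-o_P(1)\big)\ell^{d-1}.$$
By Lemma 2.1(iii) the left side is at most zero. Hence $\mathbb P(0\notin V)\to0$. On $\{0\in V\}$ we have $\Delta_n\ge\nu^{d/(d+2)}t$, which tends to infinity. □

## 4 Concluding Remarks

Under (A1) and (A2), the bivariate least squares estimator is pointwise faster than $n^{-1/4}$. This concerns a fixed $f$, so it does not conflict with the local minimax bound of Han and Zhang (2020). It does mean that the limit in (1.1) cannot calibrate tests or confidence intervals, since all its quantiles are zero. The exact rate is not determined here.

The proof depends on the fact that the gain $\lambda^{3/4}$ in Lemma 2.3(c) exceeds the rounding cost $\lambda^{1/2}$ in Lemma 2.3(b). We have no such separation for $d\ge3$, and there the case of a smooth function with positive gradient remains open.

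## A Appendix: Technical Details

### A.1 Proof of Lemma 2.3

Call a subset of $\{1,\dots,k\}^2$ a *staircase* if none of its elements exceeds another strictly in both coordinates. Suppose a rectangle is divided into a $k\times k$ array of blocks. The blocks *cut* by an upper set, meaning those that meet both it and its complement, form a staircase.

**Lemma A.1.** *Let $\xi_{ij}\ge0$, $1\le i,j\le k$, be independent and stochastically dominated by a variable $\xi\ge0$. Then, with $S$ ranging over staircases,*
$$\mathbb E\max_S\sum_S\xi_{ij}\le Ck\sqrt{\log(ek)\,\mathbb E\xi^2}.$$

*Proof.* Assume $\mathbb E\xi^2=1$ and put $\pi(t)=\mathbb P(\xi>t)$. Let $N_t$ be the largest size of a staircase on which all $\xi_{ij}>t$. A staircase can be listed with the first index non-decreasing and the second non-increasing. So its size $s$ is at most $2k$, and there are at most $\binom{k+s-1}s^2\le(3ek/s)^{2s}$ staircases of that size. With $y=3ek\sqrt{\pi(t)}$, this gives
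$$\mathbb EN_t\le\sum_{s\ge1}\min\{1,(y/s)^{2s}\}\le\int_0^\infty\min\{1,y^2/s^2\}\,ds=2y.$$
Also $\mathbb EN_t\le k^2\pi(t)\le k^2/t^2$.

The maximum in the lemma is at most $\int_0^\infty N_t\,dt$. The ranges $t\le1$ and $t\ge k$ contribute $O(k)$ to its mean. On the remaining range, Cauchy–Schwarz gives
$$\int_1^k\sqrt{\pi(t)}\,dt\le\Big(\log k\int_0^\infty t\pi(t)\,dt\Big)^{1/2}\le\sqrt{\log k}.\qquad\square$$

By symmetry we assume $q\le p$ below. Note that $M^*$ increases stochastically with the side lengths, since a smaller rectangle can be placed in the top right corner of a larger one.

*Proof of (a).* For the first bound we may take $p$ and $q$ to be powers of two. For $0\le l\le\log_2q$, divide $B$ into a $2^l\times2^l$ array of equal blocks. Given an upper set $U$, let $U_l$ be the union of the blocks contained in $U$. Clearly $|\epsilon(U_0)|\le|\epsilon(B)|$.

Give each block at level $l<\log_2 q$ the weight $\sum|\epsilon(B')|$, summed over its four sub-blocks $B'$. Then $|\epsilon(U_{l+1})-\epsilon(U_l)|$ is at most the total weight of the cut blocks. At the last level the blocks are row segments, and the weights $M^*$ bound $|\epsilon(U)-\epsilon(U_l)|$ in the same way. All weights at level $l$ have $L^2$ norm at most $2\sigma2^{-l}\sqrt{pq}$; at the last level this is Doob's inequality.

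By Lemma A.1, each of the $O(\lambda)$ levels contributes at most $C\sqrt{pq\lambda}$. Hence $\mathbb EM^*(B)\le C\sqrt{pq}\,\lambda^{3/2}$. Together with $\operatorname{Var}M^*(B)\le\sigma^2pq$, this gives the first bound.

For the second, split $\{1,\dots,p\}$ dyadically from both ends into $O(\log (ep))$ intervals $I$ with $|I|\le\min(i,p+1-i)$ for all $i\in I$. Split the rows likewise. Let $v$ be non-decreasing with $\|v\|\le1$. If $v(i,j)\le0$, then $ij\,v(i,j)^2\le1$. If $v(i,j)\ge0$, then $(p+1-i)(q+1-j)\,v(i,j)^2\le1$. So on each product $B'$ of two such intervals, $|v|\le\kappa:=|B'|^{-1/2}$, and
$$\sum_{B'}\epsilon v=-\kappa\,\epsilon(B')+\int_{-\kappa}^\kappa\epsilon(B'\cap\{v>t\})\,dt\le3\kappa M^*(B').$$
The right side has $L^2$ norm $O(\lambda^{3/2})$, and there are $O(\log^2(epq))$ products. □

*Proof of (b).* Write $p=p_1+\dots+p_q$ with integers $1\le p_l\le2p/q$. Divide the $ip\times jq$ rectangle into a $q\times q$ array of blocks, those in the $l$th column having $ip_l$ columns and $j$ rows. Replacing an upper set by the union of the blocks it contains changes its sum by at most the total of $M^*$ over the cut blocks. By (a) and Lemma A.1, the largest such change has mean $O(q\sqrt\lambda\sqrt{p/q})=O(\sqrt{pq\lambda})$.

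The array of block sums has a law that depends on $(i,j)$ only through $ij$. Therefore
$$m(ip,jq)=m(ijp,q)+O(\sqrt{pq\lambda}).$$
The same holds for $(i',j')$, and $m(ijp,q)\le m(i'j'p,q)$. □

*Proof of (c).* Identify $B$ with the points $(i/p,j/q)$ of the unit square. Let $k=\lfloor\frac12\log_8q\rfloor$ and $\tau=1/(4\sqrt k)$. We construct decreasing functions $\psi_0,\dots,\psi_k$ on $[0,1]$, starting from $\psi_0(x)=1-x$, such that $\psi_l$ is affine on each of the $8^l$ consecutive intervals of length $8^{-l}$.

Call such an interval $I$ *active* if $|\psi_l'+1|<1/2$ on it. Its *core* $C_I$ is the set of grid points $(x,y)$ with $x$ in the middle half of $I$ and $|y-\psi_l(x)|<\tau8^{-l}/8$. On an active interval put
$$\psi_{l+1}(x)=\psi_l(x)\mp\tau\operatorname{dist}(x,\partial I),$$
taking the minus sign exactly when $\epsilon(C_I)>0$. Elsewhere put $\psi_{l+1}=\psi_l$. All slopes stay negative, so the set $U$ of grid points above $\psi_k$ is upper. Each core lies between the two possible graphs of $\psi_{l+1}$, which stay in the unit square. For large $q$ it therefore has at least $c\,pq\,\tau8^{-2l}$ points.

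Over the middle half of $I$ the curve moves by at least $\tau8^{-l}/4$. All later curves and cores are within vertical distance $\sum_{l'>l}\tau8^{-l'}/2=\tau8^{-l}/14$ of $\psi_{l+1}$. Since $\frac14-\frac1{14}>\frac18$, they avoid $C_I$. Thus $C_I\subset U$ if $\epsilon(C_I)>0$, and $C_I\cap U=\emptyset$ otherwise.

It also follows that each stage examines only new errors, at sites determined by the earlier stages. The errors never examined have conditional mean zero. Hence
$$m(p,q)\ge\mathbb E\epsilon(U)=\sum_{l<k}\mathbb E\sum_{I\text{ active at stage }l}\epsilon(C_I)_+.$$
By the central limit theorem, a sum of $N$ errors has expected positive part at least $c\sqrt N$. So, given the earlier stages, each term at stage $l$ has mean at least $c\,8^{-l}\sqrt{pq\tau}$.

It remains to count the active intervals. The increment $\psi_{l+1}'-\psi_l'$ integrates to zero over each interval of stage $l$, and $\psi_l'$ is constant there. Therefore $\int_0^1(\psi_l'+1)^2\le l\tau^2\le1/16$, so at least three quarters of the intervals at each stage are active. We conclude that $m(p,q)\ge ck\sqrt{pq\tau}\ge c'\sqrt{pq}\,\lambda^{3/4}$. □

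### A.2 Proof of Proposition 2.5

Let $Q=\mathbb L\cap[-\rho,\rho]^2$. Call $(x,D)$ *admissible* if $x\in\Lambda$, $|x-u|\le2\rho$, and $D$ is a rectangle with $x+Q\subset D\subset\Lambda$. By (A2), $f$ differs from its linearization by $o(r)$ within distance $3\rho$ of $u$. All $o(r)$ terms below are uniform over admissible pairs.

**Step 1: the bias.** We claim that
$$\mathbb EP_DZ(x)=f(x)+o(r).\tag{A.1}$$
By reflection, the upper bound suffices. Define
$$D_0=\mathbb L\cap(-1,0]^2,\qquad g(z)=\sum_ka_k\max(z_k,-\rho),\qquad\hat g=P_{D_0}(g+\epsilon).$$
Take any $y\in Q\cap D_0$, and put $b=x-y$ and $D'=\{x'\in D:x'\le b\}$. For $b+z\in D'$, raise each $z_k$ to $\max(z_k,-\rho)$ and linearize. This gives
$$f(b+z)\le f(x)-g(y)+g(z)+o(r).$$
The rectangle $D'$ is lower in $D$ and upper in $b+D_0$. By Lemma 2.1, the fit at $x$ can only increase if we restrict from $D$ to $D'$, then replace $f$ by this bound, and then enlarge $D'$ to $b+D_0$. The errors are stationary, so
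$$\mathbb EP_DZ(x)-f(x)\le\mathbb E\hat g(y)-g(y)+o(r)\qquad\text{for every }y\in Q\cap D_0.\tag{A.2}$$

We find a good $y$ by averaging. Let $\phi(t)=(t+\rho\min_ka_k)_+$, $w=\phi(g)$ and $v=\phi(\hat g)$. The weights $w\ge0$ vanish outside $Q$, and $\sum w\ge cn\rho^3$. By (2.2), $\langle\hat g-g,v\rangle=\langle\epsilon,v\rangle$. Since $\phi$ is non-decreasing and 1-Lipschitz, $(\hat g-g)(v-w)\ge(v-w)^2$. Thus
$$\langle\hat g-g,w\rangle\le\langle\epsilon,v\rangle-\|v-w\|^2.$$

Partition $Q\cap D_0$ into $O(\rho^2/r^2)$ rectangles of diameter at most $r$, and the rest of $D_0$ into three rectangles. Let $\tilde w$ be the average of $w$ on each piece $B$. Since $n=r^{-4}$, we have $\|w-\tilde w\|^2\le Cn\rho^2r^2=C\rho^2/r^2$. Also $\|v-w\|^2\ge\frac12\|v-\tilde w\|^2-\|w-\tilde w\|^2$, and $v-\tilde w$ is non-decreasing on each piece. Using $\Gamma t-t^2/2\le\Gamma^2/2$ on each piece, we get
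$$\langle\hat g-g,w\rangle\le\langle\epsilon,\tilde w\rangle+\tfrac12\sum_B\Gamma(B)^2+C\rho^2/r^2.$$
By Lemma 2.3(a), the right side has mean at most $C(\rho/r)^2\log^7n$. Dividing by $\sum w$ shows that some $y\in Q\cap D_0$ satisfies
$$\mathbb E\hat g(y)-g(y)\le C\frac{r^2\log^7n}\rho=\frac{Cr}{\log n}.$$
Together with (A.2), this proves (A.1).

**Step 2: localization.** Let $D''$ consist of the points of $D$ that are at most the top corner of $x+Q$. By Lemma 2.1(ii), $P_{D''}Z(x)$ dominates both $P_DZ(x)$ and $P_{x+Q}Z(x)$. By (A.1), the three means agree up to $o(r)$. Hence $\mathbb E|P_DZ(x)-P_{x+Q}Z(x)|=o(r)$.

Let $Y(x)$ be the fit at $x$ to the data $a\cdot(x'-x)+\epsilon_{x'}$, $x'\in x+Q$. The field $Y$ is stationary. Linearizing $f$ on $x+Q$ and using Lemma 2.1(i), we obtain
$$\mathbb E\big|P_DZ(x)-f(x)-Y(x)\big|=o(r).\tag{A.3}$$

**Step 3: the variance.** Let $D=\Lambda\cap(u+[-3\rho,3\rho]^2)$, and for $b\in Q$ put $F_b=\sum_{x\in A+b}P_DZ(x)$. Suppose one error changes by $\delta$. By Lemma 2.1(i), all fitted values move in the same direction, by a total of $\delta$. So each $F_b$ changes by at most $|\delta|$. Each point lies in at most $|A|$ translates of $A$, so the moduli of these changes sum to at most $|A||\delta|$. Their squares therefore sum to at most $|A|\delta^2$, and Efron–Stein gives
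$$\sum_{b\in Q}\operatorname{Var}F_b\le\sigma^2|A||D|.$$
As $|D|\le C|Q|$, some $b\in Q$ has $\operatorname{Var}F_b\le C|A|$. For this $b$, (A.1) yields
$$\mathbb E\Big|\sum_{A+b}(P_DZ-f)\Big|\le C|A|^{1/2}+o(r)|A|.$$
By (A.3) the same bound holds for $\sum_{A+b}Y$, and by stationarity for $\sum_AY$. Applying (A.3) once more, with $\Lambda$ in place of $D$, transfers it to $\sum_A(\hat f_n-f)$. □
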